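# A SHORT CONVERGENCE PROOF FOR LAYER-SELECTIVE SHARPNESS-AWARE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedLSAM is a federated optimizer that applies Sharpness-Aware Minimization (SAM) to selected layers. Its convergence proof, like the standard proofs for heterogeneous federated averaging, rests on a separate lemma bounding client drift. We give a proof that needs no such lemma. We count the heterogeneity at the start of a round as noise, after which a negative term in the descent inequality cancels the effect of the local steps. Under full participation, this proves the FedLSAM theorem with smaller constants, a larger learning rate range and one assumption fewer. Under partial participation, the theorem as printed is false for small learning rates, as we show on a quadratic. The same proof covers every participation level with one additional sampling term, which is optimal up to a constant factor.

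## 1 INTRODUCTION

In Federated Learning (FL), clients take several gradient steps on their own data and a server averages the resulting models (McMahan et al., 2017). SAM evaluates each gradient at a perturbed point in order to favor flat minima (Foret et al., 2021). FedSAM combines the two (Qu et al., 2022), and FedLSAM restricts the perturbation to a few layers (Anonymous, 2026). We call the last work the *source paper*. Its main result, Theorem 2 there, bounds the average squared gradient norm for smooth non-convex objectives.

The main work in proving such a bound is to control client drift, the distance between the local models and the global model. The drift depends on the local gradients, which in turn depend on the drift. The usual proofs resolve this dependence in a separate lemma and substitute the result into a descent inequality.

In this paper, we show that *the dependence never has to be resolved*. We subtract a zero-mean vector from each stochastic gradient and let $P$ be the mean squared norm of what remains. The descent inequality contains $-P$, while each error term is at most a constant plus a small multiple of $P$. Thus $P$ drops out without being estimated.

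The resulting bound implies the source theorem, with its exact constants, whenever all clients participate, and also over an explicit range of learning rates under client sampling. We do not prove the printed inequality for all parameters, because it is false: it omits the variance of client sampling. We prove the corrected inequality for all parameters and show that the correction is necessary.

## 2 RELATED WORK

### 2.1 Federated Averaging with Heterogeneous Clients

Karimireddy et al. (2020), Reddi et al. (2021) and Yang et al. (2021) rely on a drift bound obtained by unrolling a recursion over the local steps. The source paper does the same. The simplest earlier route we know is that of Wang et al. (2020), who sum over the local steps and solve an inequality with the drift on both sides. Jhunjhunwala et al. (2022) adapt it to sampling without replacement. Their bound and that of Yang et al. (2021) already contain a sampling term of the same order as ours. Wang et al. (2026) weaken the noise and heterogeneity assumptions. However, all of these analyses use a separate drift bound.

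### 2.2 Cancellation and Corrected Gradients

When all clients share one objective, one can keep a negative squared norm for every local gradient and use it to pay for the drift. This idea appears in Zhou & Cong (2018); see also Fradin et al. (2025, Lemma C.1). With different objectives, applying it to the raw local gradients leaves a heterogeneity error that does not shrink with the learning rate.

We apply it instead to the corrected gradient of SVRG (Johnson & Zhang, 2013), versions of which drive SCAFFOLD and Mime (Karimireddy et al., 2020; 2021). Here the correction occurs only in the proof. Both ingredients are known, and our contribution is to combine them so that heterogeneity and client sampling need no drift lemma.

### 2.3 SAM as an Inexact Gradient Method

Khanh et al. (2024) analyze SAM as gradient descent with a bounded error. In FL, Yuan et al. (2026, Proposition 1) use only a norm bound on the perturbation, with the same learning rate range as ours. They assume full participation and smooth sample losses. We treat the perturbation in the same way.

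## 3 METHOD

### 3.1 Federated Learning with Bounded Perturbations

There are $m$ clients with objectives $F_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}[f(\mathbf x;\xi)]$ on $\mathbb R^d$, and $F=\frac1m\sum_iF_i$. The initial model $\mathbf x_0$ is fixed. In round $t$, the server draws a uniformly random set $\mathcal A$ of $a$ clients, independently of the past. Each $i\in\mathcal A$ starts from $\mathbf x^i_{t,0}=\mathbf x_t$ and, for $j=0,\dots,\tau-1$, computes

$$
\mathbf x^i_{t,j+1/2}=\mathbf x^i_{t,j}+\boldsymbol\epsilon^i_{t,j},\qquad
\mathbf x^i_{t,j+1}=\mathbf x^i_{t,j}-\eta\,\mathbf v^i_{t,j},
\tag{1}
$$

where $\mathbf v^i_{t,j}$ is a stochastic gradient at $\mathbf x^i_{t,j+1/2}$. The server then sets $\mathbf x_{t+1}=\frac1a\sum_{i\in\mathcal A}\mathbf x^i_{t,\tau}$.

In FedLSAM, $\boldsymbol\epsilon^i_{t,j}$ is a stochastic gradient at $\mathbf x^i_{t,j}$, restricted to the selected layers and rescaled to length $r$. We take it to be zero if the restricted gradient vanishes. Our upper bounds use only $\|\boldsymbol\epsilon^i_{t,j}\|\le r$.

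### 3.2 Gradient Splitting

Fix a round and write $\mathbf g=\nabla F(\mathbf x_t)$, $\mathbf y_{ij}=\mathbf x^i_{t,j+1/2}$ and $\mathbf v_{ij}=\mathbf v^i_{t,j}$. We split $\mathbf v_{ij}=\mathbf p_{ij}+\mathbf w_{ij}$, where

$$
\mathbf p_{ij}=\mathbf g+\nabla F_i(\mathbf y_{ij})-\nabla F_i(\mathbf x_t),\qquad
\mathbf w_{ij}=\underbrace{\nabla F_i(\mathbf x_t)-\mathbf g}_{\mathbf c_i}+\underbrace{\mathbf v_{ij}-\nabla F_i(\mathbf y_{ij})}_{\mathbf n_{ij}}.
\tag{2}
$$

The vector $\mathbf p_{ij}$ differs from $\mathbf g$ only because the client has moved. The vector $\mathbf w_{ij}$ collects the heterogeneity and the gradient noise, and its average over the round has mean zero.

### 3.3 Convergence Analysis

We use the first three assumptions of the source paper.

**Assumption 1** (Smoothness)**.** *Each $\nabla F_i$ is $\mathcal L$-Lipschitz.*

**Assumption 2** (Unbiased gradients)**.** *Each $\mathbf n_{ij}$ has conditional mean zero given the past.*

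**Assumption 3** (Bounded variances)**.** *Each $\|\mathbf n_{ij}\|^2$ has conditional mean at most $\sigma^2$ given the past, and $\frac1m\sum_i\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|^2\le\zeta^2$ for all $\mathbf x$.*

The steps of a round are ordered by $j$ and then by $i$, and the past includes $\mathcal A$ and $\mathbf y_{ij}$. The noise conditions therefore hold at the perturbed point, which is how the source paper uses them in its equations (14) and (19). Section A.3 treats a mini-batch shared by the perturbation and the update.

The source paper's Assumption 4 bounds, layer by layer, the mean squared distance between the normalized stochastic and exact gradients. The bounds sum to $\sigma_n^2$ over the selected layers. We do not need this assumption.

Define

$$
\theta=\eta\tau\mathcal L,\qquad \kappa=\frac{m-a}{a(m-1)},\qquad D_T=F(\mathbf x_0)-\mathbb E[F(\mathbf x_T)],
$$

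with $\kappa=0$ when $a=m$. After substituting its constants $\mathcal M_1,\mathcal M_2,\mathcal M_3$, the source theorem asserts that for $\theta\le1/(6\sqrt2)$,

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le{}&\frac{4D_T}{\eta\tau T}+\Big(\frac{4\eta\mathcal L}{a}+24\theta^2\Big)\sigma^2+72\theta^2\zeta^2\\
&+(8+288\theta^2)\,\tau\mathcal L^2r^2(\sigma_n^2+1).
\end{aligned}
\tag{3}
$$

The expectation on the left is implicit in the source paper. Our results follow, and their proofs are in the Appendix. We write $\mathbb E_t$ for expectation conditional on everything before round $t$.

**Lemma 1** (one round)**.** *Under Assumptions 1–3, if $\theta\le1/4$, then*

$$
\|\nabla F(\mathbf x_t)\|^2\le\frac{2}{\eta\tau}\big(F(\mathbf x_t)-\mathbb E_t[F(\mathbf x_{t+1})]\big)+R,
$$

*where*

$$
R=2\theta\Big(\frac{\sigma^2}{a\tau}+\kappa\zeta^2\Big)+4\theta^2(\sigma^2+\zeta^2)+2\mathcal L^2r^2 .
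$$

**Theorem 2.** *Under Assumptions 1–3, if $\theta\le1/4$, then for all $1\le a\le m$ and $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2D_T}{\eta\tau T}+R.
\tag{4}
$$

*Consequently, (3) holds as printed whenever $\kappa\le16\theta$, and in particular whenever $a=m$. For every $a$, it holds after adding $4\theta\kappa\zeta^2$ to its right-hand side.*

**Remark 1** (Layer selection)**.** The perturbation contributes $2\mathcal L^2r^2$ to (4), whichever layers are selected. The factor $\tau(\sigma_n^2+1)$ in (3) is therefore unnecessary, and its growth with the number of layers does not show that perturbing fewer layers improves convergence.

**Proposition 3** (the sampling term is necessary)**.** *Let $m,a,\tau,\eta,\mathcal L$ satisfy $0<\theta\le1/(6\sqrt2)$ and $\kappa\ge160\theta$. There are quadratic objectives satisfying all four assumptions of the source paper, and a radius $r>0$, for which FedLSAM violates (3) for all large $T$.*

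**Remark 2** (Origin of the omission)**.** Equation (11) of the source paper identifies $\frac1a\sum_{i\in\mathcal A}\nabla F_i(\mathbf x_t)$ with $\nabla F(\mathbf x_t)$ inside a squared norm. They agree only in expectation, unless all clients participate or all client gradients coincide. Theorem 2 gives (3) in both of these cases, the second by applying it with $\zeta=0$. The missing term is $O(\eta)$, so convergence to a neighborhood of stationarity remains valid under client sampling.

## 4 COMPARISON WITH EARLIER PROOFS

Table 1 compares our argument with the source proof and with the simplest earlier route we know, which treats the unperturbed case $r=0$.

**Table 1:** Steps required by each proof.

| Step | Source paper | Wang et al. (2020), as adapted by Jhunjhunwala et al. (2022) | This paper |
|---|---|---|---|
| Obtain a closed bound on the drift | Unroll a recursion | Solve a self-bounding inequality | Not needed |
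| Absorb the resulting multiple of $\lVert\nabla F(\mathbf x_t)\rVert^2$ | Needed | Needed | Not needed |
| Learning rate conditions used | Three | Two | One |
| Handle the perturbation | Assumption 4 | Not covered | Triangle inequality |

Apart from an elementary variance computation, our proof consists of one Lipschitz estimate and one application of the descent inequality. It invokes no result on federated optimization.

## 5 CONCLUSION

We proved the FedLSAM convergence bound without a drift lemma, by treating the heterogeneity at the start of each round as noise. The proof also supplies the sampling term missing from the printed statement. Since only the length of the perturbation matters, it applies equally to FedAvg and FedSAM.

**Limitations and Future Work –** We have not determined whether the printed constants in (3) are valid for $16\theta<\kappa<160\theta$, although (4) holds there. Our results concern stationarity and do not address the effect of layer selection on generalization.

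## A APPENDIX

- Section A.1 proves Lemma 1 and Theorem 2.
- Section A.2 proves Proposition 3.
- Section A.3 treats shared mini-batches.

### A.1 CONVERGENCE ANALYSIS

We use the notation of (2). A bar denotes the average over the $a\tau$ pairs $(i,j)$ with $i\in\mathcal A$ and $0\le j<\tau$, so that

$$\mathbf x_{t+1}=\mathbf x_t-\eta\tau(\bar{\mathbf p}+\bar{\mathbf w}).$$

The gradients $\nabla F_i$ grow at most linearly and the noise has bounded variance. Hence all iterates are square integrable and all expectations below are finite.

*Proof of Lemma 1.* Let $P=\mathbb E_t\overline{\|\mathbf p\|^2}$.

**Bounding $\mathbf w$ –** The $m$ vectors $\mathbf c_i$ sum to zero. Therefore $\mathbb E_t\bar{\mathbf c}=0$ and $\sum_{i\ne k}\langle\mathbf c_i,\mathbf c_k\rangle=-\sum_i\|\mathbf c_i\|^2$, which gives the usual sampling formula

$$
\mathbb E_t\|\bar{\mathbf c}\|^2=\frac1{a^2}\Big(\frac am-\frac{a(a-1)}{m(m-1)}\Big)\sum_{i=1}^m\|\mathbf c_i\|^2\le\kappa\zeta^2 .
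$$

(If $m=1$, then $\bar{\mathbf c}=0$.) Given $\mathcal A$, the $\mathbf n_{ij}$ are martingale differences, so they are orthogonal in mean square to one another and to the $\mathbf c_i$. Thus

$$
\mathbb E_t\bar{\mathbf w}=0,\qquad
\mathbb E_t\|\bar{\mathbf w}\|^2\le V:=\frac{\sigma^2}{a\tau}+\kappa\zeta^2,\qquad
\mathbb E_t\overline{\|\mathbf w\|^2}\le W:=\sigma^2+\zeta^2 .
\tag{5}
$$

**Bounding $\mathbf p-\mathbf g$ –** By Assumption 1, the update (1) and Cauchy–Schwarz,

$$
\|\mathbf p_{ij}-\mathbf g\|^2\le\mathcal L^2\Big(r+\eta\sum_{k<j}\|\mathbf v_{ik}\|\Big)^2\le2\mathcal L^2r^2+\frac{2\theta^2}{\tau}\sum_{k=0}^{\tau-1}\|\mathbf v_{ik}\|^2 .
\tag{6}
$$

Averaging and using $\|\mathbf v_{ik}\|^2\le2\|\mathbf p_{ik}\|^2+2\|\mathbf w_{ik}\|^2$, we get

$$
\mathbb E_t\overline{\|\mathbf p-\mathbf g\|^2}\le2\mathcal L^2r^2+4\theta^2(P+W).
\tag{7}
$$

**Cancelling $P$ –** Since $F$ is $\mathcal L$-smooth and $\mathbb E_t\bar{\mathbf w}=0$,

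$$
\begin{aligned}
\frac{2}{\eta\tau}\big(\mathbb E_t[F(\mathbf x_{t+1})]-F(\mathbf x_t)\big)
&\le-2\,\mathbb E_t\langle\mathbf g,\bar{\mathbf p}\rangle+\theta\,\mathbb E_t\|\bar{\mathbf p}+\bar{\mathbf w}\|^2\\
&\le-\|\mathbf g\|^2-P+\mathbb E_t\overline{\|\mathbf p-\mathbf g\|^2}+2\theta(P+V)\\
&\le-\|\mathbf g\|^2-(1-2\theta-4\theta^2)P+R .
\end{aligned}
$$

The second line applies the identity $-2\langle\mathbf g,\mathbf p_{ij}\rangle=-\|\mathbf g\|^2-\|\mathbf p_{ij}\|^2+\|\mathbf p_{ij}-\mathbf g\|^2$ to each pair *before* averaging. It also uses (5) and $\|\bar{\mathbf p}+\bar{\mathbf w}\|^2\le2\overline{\|\mathbf p\|^2}+2\|\bar{\mathbf w}\|^2$. The third line uses (7) and $R=2\theta V+4\theta^2W+2\mathcal L^2r^2$.

For $\theta\le1/4$ we have $1-2\theta-4\theta^2>0$, so the term in $P$ can be dropped. □

*Proof of Theorem 2.* Take expectations in Lemma 1 and average over $t$. The function values telescope, giving (4). The left-hand side of (4) is nonnegative, so it is also bounded by twice the right-hand side, namely

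$$
\frac{4D_T}{\eta\tau T}+\Big(\frac{4\eta\mathcal L}{a}+8\theta^2\Big)\sigma^2+(8\theta^2+4\theta\kappa)\zeta^2+4\mathcal L^2r^2 .
$$

Apart from $4\theta\kappa\zeta^2$, each term is at most its counterpart in (3), whatever the value of $\sigma_n$. If $\kappa\le16\theta$, then $8\theta^2+4\theta\kappa\le72\theta^2$, and (3) itself follows. □

### A.2 NECESSITY OF THE SAMPLING TERM

*Proof of Proposition 3.* Since $\kappa>0$, we have $m\ge2$. Fix $\zeta>0$, and on $\mathbb R^2$ take

$$
F_i(\mathbf x)=\frac{\mathcal L}{2}\|\mathbf x\|^2+\langle\mathbf c_i,\mathbf x\rangle,\qquad
\mathbf c_i=\zeta\Big(\cos\frac{2\pi i}{m},\ \sin\frac{2\pi i}{m}\Big),
$$

with exact gradients and $\mathbf x_0=0$. All four assumptions hold, with this $\zeta$ for every client and with arbitrary $\sigma,\sigma_n>0$. Fix $\sigma_n=1$.

**Bounding the right-hand side –** The point $\mathbf x_0$ minimizes $F(\mathbf x)=\frac{\mathcal L}2\|\mathbf x\|^2$, so $D_T\le0$. For sufficiently small $\sigma,r>0$, the right-hand side of (3) is therefore at most $73\theta^2\zeta^2$ for every $T$.

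**Bounding the left-hand side –** Let $\mathbf g_t=\nabla F(\mathbf x_t)=\mathcal L\mathbf x_t$ and $q=(1-\eta\mathcal L)^\tau$. Let $\bar{\mathbf c}_t$ be the average of $\mathbf c_i$ over the clients of round $t$. A local step reads

$$\mathbf x^i_{t,j+1}=(1-\eta\mathcal L)\mathbf x^i_{t,j}-\eta(\mathbf c_i+\mathcal L\boldsymbol\epsilon^i_{t,j}).$$

Hence $\mathbf g_{t+1}=q\mathbf g_t-(1-q)(\bar{\mathbf c}_t+\mathcal L\mathbf e_t)$, where $\mathbf e_t$ is a convex combination of perturbations, so $\|\mathbf e_t\|\le r$. It follows that

$$
\|\mathbf g_t+\mathbf z_t\|\le\mathcal Lr,\qquad\text{where}\quad \mathbf z_t=(1-q)\sum_{s<t}q^{t-1-s}\,\bar{\mathbf c}_s .
$$

The $\bar{\mathbf c}_s$ are independent, with mean zero and second moment exactly $\kappa\zeta^2$. Using $q\le e^{-\theta}\le1/(1+\theta)$, we obtain

$$
\lim_{t\to\infty}\mathbb E\|\mathbf z_t\|^2=\frac{1-q}{1+q}\,\kappa\zeta^2\ge\frac{\theta\kappa\zeta^2}{2+\theta}.
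\tag{8}
$$

Since $\kappa\ge160\theta$ and $\theta<1/8$, this limit exceeds $75\theta^2\zeta^2$. By Minkowski's inequality, $\liminf_t\mathbb E\|\mathbf g_t\|^2\ge74\theta^2\zeta^2$ for sufficiently small $r>0$. Thus (3) fails for all large $T$. □

The derivation of (8) is valid for all $a<m$ and $\theta\le1/4$. Letting $r,\sigma\to0$ and then $\theta\to0$ shows that the coefficient $2$ of $\theta\kappa\zeta^2$ in (4) cannot be replaced by any constant below $1/2$.

### A.3 SHARED MINI-BATCHES

Suppose one fresh sample $\xi$ per step produces both the perturbation and the update. Suppose also that unbiasedness and the variance bound are known only at points chosen independently of $\xi$.

**Smooth sample losses –** If every $f(\cdot\,;\xi)$ is $\mathcal L$-smooth, as in Yuan et al. (2026), then Lemma 1 and Theorem 2 hold unchanged. Redefine

$$\mathbf n_{ij}=\nabla f(\mathbf x^i_{t,j};\xi)-\nabla F_i(\mathbf x^i_{t,j}),\qquad \mathbf w_{ij}=\mathbf c_i+\mathbf n_{ij},\qquad \mathbf p_{ij}=\mathbf v_{ij}-\mathbf w_{ij}.$$

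The $\mathbf n_{ij}$ are again martingale differences, so (5) holds. Moreover,

$$
\mathbf p_{ij}-\mathbf g=\big[\nabla f(\mathbf y_{ij};\xi)-\nabla f(\mathbf x^i_{t,j};\xi)\big]+\big[\nabla F_i(\mathbf x^i_{t,j})-\nabla F_i(\mathbf x_t)\big],
$$

which gives (6). The rest of the proof is identical.

**General sample losses –** Without such a condition, (3) fails for shared mini-batches even with one client. Take $m=a=\tau=T=d=1$ and $x_0=0$. Let $\xi$ be uniform on $\{0,1,2\}$ and $f(x;\xi)=\phi(x+\xi r)$, where

$$
\phi'(x)=1+4\cos\frac{2\pi x}{3r}+2\sqrt3\,\sin\frac{2\pi x}{3r}.
$$

Then $F'\equiv1$, and the four assumptions hold at every fixed point with $\mathcal L=\zeta=1$, $\sigma^2=14$ and $\sigma_n=2$.

The three sample gradients at $x_0$ are $5,2,-4$. The perturbations are therefore $r,r,-r$, and the update gradients are $2,-4,2$. These have mean zero and $F$ is affine, so $D_1=0$. The left-hand side of (3) equals $1$, while the right-hand side tends to $0$ as $\eta,r\to0$. Hence the noise conditions at the perturbed point, used both in the source proof and in Section A.1, cannot be replaced by conditions at fixed points alone.
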